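# The Exact Path of the Linear Support Vector Machine, and Its Leave-One-Out Error, in Nearly Linear Smoothed Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hastie, Rosset, Tibshirani and Zhu proposed that the whole regularization path of the support vector machine (SVM) costs about as much as one fit, and that its length is governed by the smaller class. Both statements fail in the worst case. Even on a path of linear length, their algorithm takes time quadratic in the sample size $n$. We prove versions of both statements for the linear SVM with an intercept, when arbitrary labeled points in the unit ball of $\mathbb R^p$, $p\ge2$, are perturbed by Gaussian noise of standard deviation $\sigma$. With probability $1-\delta$, and up to factors polynomial in $p$, $1/\sigma$, $1/\delta$ and $\log n$, the path has no more breakpoints than the smaller class has points, and it can be computed exactly in $n$ real arithmetic operations. Unless the fitted classifier is constant, the same cost gives the exact leave-one-out error at every value of the cost parameter, although this curve is defined by $n$ different paths. Without noise, the orthogonal vectors conjecture implies that even a stretch of path of linear length requires essentially quadratic time.

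**Keywords:** support vector machines, coefficient path, cross-validation, smoothed analysis

## 1. Introduction

Consider $n$ points $x_i\in\mathbb R^p$ with labels $y_i\in\{-1,+1\}$. The classes have sizes $n_+$ and $n_-$, and $m=\min(n_+,n_-)$. The linear SVM chooses $f_\lambda(x)=\beta_0+\beta^Tx$ to minimize

$$\Phi(f)=\sum_{i=1}^n[1-y_if(x_i)]_++\frac\lambda2\|\beta\|^2. \tag{1}$$

The vector $\beta$ is unique. When the intercept is not, we take the smallest optimal one.

Hastie et al. (2004) showed how to follow $f_\lambda$ from one breakpoint to the next. Their aim was to make the choice of $\lambda$ by cross-validation cheap. From experiments they suggested that there are $O(m)$ breakpoints, and they compared the cost of the path to that of a single fit.

There are three obstacles to making this a theorem. First, the path can be exponentially long, even with $m=2$ (Gärtner et al., 2012). Second, each step of the algorithm examines all the data, so $n$ steps cost at least $n^2$ operations. Third, the leave-one-out error

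$$\mathrm{CV}(\lambda)=\frac1n\,\#\{i: y_if^{-i}_\lambda(x_i)\le0\}$$

involves the $n$ paths $f^{-i}_\lambda$ obtained by deleting one point each. Following them all multiplies the cost by $n$ again.

We show that noise in the predictors removes all three obstacles. Our model is that of smoothed analysis (Spielman and Teng, 2004). The labels, and centers $\mu_i$ with $\|\mu_i\|\le1$, are arbitrary, and the $x_i\sim N(\mu_i,\sigma^2I)$ are independent. After conditioning and rescaling, this includes samples from finite Gaussian mixtures with a common spherical covariance. We count arithmetic operations, square roots and comparisons on real numbers. Throughout, *poly* stands for a quantity bounded by a fixed polynomial in $p$, $1/\sigma$, $1/\delta$ and $\log n$.

**Theorem 1** *In this model let $p\ge2$, $m\ge3$, $0<\sigma\le1$ and $0<\delta\le1/2$. There are algorithms, given the data, $\sigma$ and $\delta$, such that the following hold with probability at least $1-\delta$.*

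*(a) The path $\{f_\lambda:\lambda>0\}$ has at most $m\cdot\mathrm{poly}$ breakpoints.*

*(b) The entire path is computed exactly in $n\cdot\mathrm{poly}$ operations.*

*(c) Unless $\beta=0$ for all $\lambda$, the entire function $\mathrm{CV}(\lambda)$, $\lambda>0$, is computed exactly in $n\cdot\mathrm{poly}$ operations.*

In the case excluded from (c), every $\lambda$ gives the same classifier and there is nothing to tune. For fixed $p$, $\sigma$ and $\delta$, the path and its leave-one-out curve together cost as much as polylogarithmically many passes through the data. The larger class enters (a) only through $\log n$.

Sections 2 and 3 set up the problem and show how to compute one fit. Section 4 proves (a) and (b), and Section 5 proves (c). Section 6 shows that a short path is not by itself enough for a fast algorithm.

## 2. Problem Setup

The *residual* of point $j$ is $f(x_j)-y_j$. Its absolute value divided by $\|\beta\|$ is the distance from $x_j$ to the margin of its class. The *pattern* of $f$ is the partition into sets $\mathcal L$, $\mathcal E$ (the elbow) and $\mathcal R$, on which $y_jf(x_j)$ is less than, equal to and greater than 1.

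Optimality means that there are $\alpha_j\in[0,1]$, equal to 1 on $\mathcal L$ and 0 on $\mathcal R$, with

$$\lambda\beta=\sum_j\alpha_jy_jx_j,\qquad\sum_j\alpha_jy_j=0. \tag{2}$$

It follows that

$$|\mathcal L|\le\sum_j\alpha_j=\sum_j[1-y_jf(x_j)]_++\lambda\|\beta\|^2\le2m. \tag{3}$$

The left derivative of (1) in $\beta_0$ is $\#\{j:f(x_j)>y_j\}-n_+$. So our intercept is the $n_+$th smallest of the numbers $y_j-\beta^Tx_j$, and $\mathcal E$ is never empty. An optimal $f$ has this intercept exactly when

$$\#\{j:f(x_j)>y_j\}<n_+. \tag{4}$$

This is a condition on the pattern alone.

We may *freeze* points outside $\mathcal E$, replacing their losses by the linear functions $\alpha_j(1-y_jf(x_j))$. The criterion is unchanged near the solution, so by convexity the solution is unchanged. For the same reason, $f^{-i}_\lambda=f_\lambda$ whenever either function puts point $i$ in $\mathcal R$.

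**Lemma 2** *If $x$ and all the training points have norm at most $R$, then*

$$\|\beta(\lambda')-\beta(\lambda)\|\le|\lambda/\lambda'-1|\,\|\beta(\lambda)\|,\qquad|f_{\lambda'}(x)-f_\lambda(x)|\le2R\,|\lambda/\lambda'-1|\,\|\beta(\lambda)\|.$$

**Proof** The loss minimized over $\beta_0$ is convex in $\beta$, with subgradient $-\lambda\beta$ at the solution. Hence $(\lambda'\beta'-\lambda\beta)^T(\beta'-\beta)\le0$, where $\beta'=\beta(\lambda')$. This gives the first inequality. The intercept is an order statistic, so it changes by at most $R\|\beta'-\beta\|$. ■

In particular, $\beta$ vanishes for all $\lambda$ or for none. In the first case there are no breakpoints.

Suppose that $\beta\ne0$. Almost surely, any $p+1$ or fewer points are affinely independent, and no nonconstant affine function has $p+2$ zero residuals. Thus $|\mathcal E|\le p+1$ and $\alpha$ is unique. Pick $e\in\mathcal E$, and let $P$ project onto the orthogonal complement of $\{x_j-x_e:j\in\mathcal E\}$. Then

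$$\beta=a+b/\lambda,\qquad b=P\sum_{j\in\mathcal L}y_j(x_j-x_e),\qquad\beta_0=y_e-\beta^Tx_e, \tag{5}$$

where $a$ is determined by $Pa=0$ and $a^T(x_j-x_e)=y_j-y_e$ for $j\in\mathcal E$.

For a given pattern, the multipliers and $\lambda$ times the residuals are affine in $\lambda$. So each pattern holds on an interval. A *breakpoint* is a value of $\lambda$ at which the pattern is not locally constant. By continuity, at every breakpoint some point $i$ is in $\mathcal E$ although it is in $\mathcal L$ or $\mathcal R$ on an adjacent interval. We call this an *entry* of $i$.

### 2.1 Consequences of the Noise

The letter $C$ denotes absolute constants, which may change from line to line. Put

$$H=\log\frac{np}{\sigma\delta},\quad R=1+\sigma(\sqrt p+\sqrt{2H}),\quad\rho=\frac{\sigma^2}R,\quad\kappa=\frac R\rho,\quad V=pH.$$

The density $\varphi_j$ of $x_j$ satisfies

$$\varphi_j(x+\tau)\ge\varphi_j(x)/C\qquad\text{for }\|x\|\le2R,\ \|\tau\|\le3\rho. \tag{6}$$

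We will discard a fixed number of events, each of probability $O(\delta)$. Rescaling $\delta$ then gives Theorem 1.

We often round halfspaces $\{u^Tx<c\}$ with $\|u\|=1$. On the ball of radius $2R$ we may assume $|c|\le3R$. To approximate $u^Tx-c$ there within $\epsilon\le1$, it suffices to use $(CR/\epsilon)^{p-1}$ normals and $CR/\epsilon$ offsets.

Let $N_y(A)$ be the number of points of class $y$ in a set $A$.

**Lemma 3** *With probability $1-O(\delta)$, all $\|x_j\|\le R$, and for both classes*

$$N_y(A)\le C(nw/\sigma+V)\quad\text{for every slab }A\text{ of width }w, \tag{7}$$

$$N_y(A+\tau)\le C(N_y(A)+V)\quad\text{for all }\|\tau\|\le\rho. \tag{8}$$

*In (8), $A$ is any intersection of at most two halfspaces, open or closed.*

**Proof** Gaussian concentration gives $\Pr(\|x_j\|>R)\le\delta/n$. Let $\nu(A)=\mathbb EN_y(A)$. Round with $\epsilon=\sigma/n$. Inside the ball, each $A$ then lies between two members of a fixed family of $e^{O(V)}$ sets, whose $\nu$-measures differ by $O(1)$. Chernoff's bound and a union bound give $N_y(A)\le2\nu(A)+CV$ and $\nu(A)\le2N_y(A)+CV$ for all $A$ at once. A slab has $\nu(A)\le nw/\sigma$, and (6) gives $\nu(A+\tau)\le C\nu(A)+1$. ■

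## 3. Initialization

We first confine the breakpoints to a manageable range of $\lambda$, and show that an approximate fit can be made exact.

An *interval of depth $d$* is one of the $2^d$ equal parts of an octave $[2^k,2^{k+1}]$, $k\in\mathbb Z$. The *grid* consists of the endpoints of the intervals of depth $g=\lceil C_0H\rceil$, where $C_0$ is a large absolute constant. By "the $n+1$ problems" we mean (1) and its leave-one-out versions.

**Lemma 4** *There is an integer $B=O(p^2H)$ such that, with probability $1-O(\delta)$, each of the $n+1$ problems either has $\beta=0$ or has both of the following properties.*

*(i) Its breakpoints lie in the interior of $J=[2^{-B},2^B]$, and $\|\beta\|\ge2^{-2B}$ on $J$.*

*(ii) At grid points of $J$, every nonzero training residual has absolute value at least $2^{-CB}$.*

**Proof** Let $S$ be a nonzero polynomial of degree at most $d$ with integer coefficients. If its variables are independent with densities at most $M$, where $M\ge1$, then

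$$\Pr\big(|S|<(\epsilon/M)^d\big)\le2d\epsilon,\qquad0<\epsilon\le1. \tag{9}$$

To see this, factor $S$ over $\mathbb C$ in one variable. That variable is within $\epsilon/M$ of a given root with probability at most $2\epsilon$. Now apply induction to the leading coefficient.

A union bound over all $3^n$ patterns would be too costly, so we localize first. Divide $\mathbb R^{np}$ into cubes of side $\sigma\rho/(np)$. Call a cube good if it contains a data set $X^0$ that lies in the ball of radius $R$ and satisfies (7). By Lemma 3, the data fall in a good cube with probability $1-O(\delta)$. Condition on that cube. The coordinates remain independent, and by (6) their densities are at most $e^{O(H)}$.

Take any data set in the cube and any nonconstant $f$, and round both margins of $f$ with $\epsilon=\sigma/n$. The rounded margins determine the pattern, except at points that in $X^0$ lie within $3\sigma/n$ of them. By (7) there are $O(V)$ such points. All patterns therefore belong to a list of length $e^{O(V)}$ that depends only on the cube.

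Fix a pattern on the list, possibly with one point deleted, whose elbow has between 1 and $p+1$ points. By Cramer's rule, the residuals given by (5) have the form $(S_0+\lambda S_1)/(\lambda D)$, and the coordinates of $a$ and $b$ have the form $S/D$. Here $D$ is the Gram determinant of the vectors $x_j-x_e$, $j\in\mathcal E\setminus\{e\}$. All these are integer polynomials of degree $O(p)$ in the data, with absolute value at most $e^{O(pH)}$.

By (9) and a union bound, with probability $1-\delta$ those that are not identically zero all have absolute value at least $e^{-O(p^2H)}$. A breakpoint equals $-S_0/S_1$ for some nonzero $S_0$ and $S_1$. Also $\|\beta\|^2=\|a\|^2+\|b\|^2/\lambda^2$. This proves (i).

For (ii), apply (9) to the integer polynomials $2^{B+g}(S_0+\lambda S_1)$ at each of the $e^{O(H)}$ grid points of $J$. ■

When describing algorithms, we assume from now on that the events of Lemmas 3 and 4 hold.

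**Lemma 5** *Consider one of the $n+1$ problems at a grid point of $J$. Suppose we are given a set $W$ containing its elbow, and the sum of $\alpha_jy_j(1,x_j)$ over its training points outside $W$. Then its exact solution, with the representation (5) if $\beta\neq0$, can be found in $|W|\cdot\mathrm{poly}$ operations.*

**Proof** Freeze the points outside $W$ and minimize over $\beta_0$. The result is a $\lambda$-strongly convex function of $\beta$. Its value and a subgradient are found by selecting an order statistic, in $O(p|W|)$ operations. Its minimizer lies in the ball of radius $nR/\lambda$, on which the function varies by at most $e^{O(B)}$.

After $t$ steps, the ellipsoid method has error at most a constant times this variation times $e^{-t/(2p^2)}$ (Bubeck, 2015, Section 2.2). So $O(p^2B)$ steps give $\beta$, and hence the intercept and the residuals, with errors much smaller than the gaps in Lemma 4. We read off whether $\beta=0$. If not, we read off the pattern and use (5). ■

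Taking $W$ to be the whole sample, we obtain the fit at $\lambda=2^B$ in $n\cdot\mathrm{poly}$ operations.

## 4. The Path

### 4.1 Counting the Breakpoints

Let $\Lambda^\circ$ be the number of breakpoints in $J$ at which $\|\beta\|\ge2^{-2B}$. Set it to zero if some training point has norm above $R$.

**Lemma 6** *For each of the $n+1$ problems, $\mathbb E\Lambda^\circ\le C\kappa^2B^2(m+p)$.*

**Proof** We write the proof for the full problem. It needs only two points in each class, so it also applies to the others.

Fix $i$, and condition on the other points, all of norm at most $R$. Define

$$U_i=\{x:\|x\|\le R,\ y_if^{-i}_\lambda(x)\le1\text{ for some }\lambda\in J\}.$$

Let $q_i$ be the conditional probability that $x_i$ is within $\rho$ of $U_i$. Point $i$ can have a counted entry only if $x_i\in U_i$. We first show that its expected number of counted entries is at most $C\kappa Bq_i$.

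*Entries from $\mathcal R$.* At such an entry, $x_i$ lies on a margin of $f^{-i}_\lambda$, and $\beta^{-i}=\beta\ne0$. This moving hyperplane does not depend on $x_i$. By Lemma 2, its normal speed inside the ball is at most $2R$ per unit of $\log\lambda$. Thickening it by $\rho$ and using (6), we see that the integral of $\varphi_i$ over its intersection with the ball is at most $Cq_i/\rho$. The area formula bounds the expected number of entries by $\int_J2R\,(Cq_i/\rho)\,d\lambda/\lambda\le C\kappa Bq_i$.

*Entries from $\mathcal L$.* Now the margin depends on $x_i$. The idea is that moving $x_i$ along $y_i\beta$, while increasing $\lambda$ at the same rate, leaves (2) intact.

Put point $i$ at a variable position $x$, and give it the linear loss $1-y_if(x)$. Consider a pattern $\pi$ of the other points, with $1\le|\mathcal E|\le p+1$, that satisfies (4) when $i$ is assigned to $\mathcal L$. With $z=y_i(x-x_e)$, formula (5) becomes

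$$\beta=a+(b+Pz)/\lambda,$$

where $a$, $b$ and $P$ now depend only on the other points. An entry requires a nonconstant residual, so we may assume $r=\operatorname{rank}P\ge1$.

Let $\Omega_\pi$ be the set of $(x,\lambda)$ for which this formula gives $\beta\ne0$, multipliers in $[0,1]$, and the pattern $\pi$ on the other points. On $\Omega_\pi$ the formula gives the solution of the modified problem with smallest intercept. Hence the sets $\Omega_\pi$ are disjoint. They are semialgebraic, so their closures overlap in null sets. Every entry from $\mathcal L$ lies in one of these closures.

Change variables from $(x,\lambda)$ to $(w,\lambda)$, where

$$z=T_\lambda w+\lambda a-b,\qquad T_\lambda=I-P+\lambda P.$$

Then

$$dx\,d\lambda=\lambda^r\,dw\,d\lambda,\qquad\beta=a+Pw,\qquad\lambda\beta-z=b-(I-P)w.$$

So the fitted function and the multipliers depend on $w$ alone, and therefore so does membership in $\Omega_\pi$ or in its closure. Also $\partial z/\partial\lambda=\beta$.

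Point $i$ is on its margin when $G=y_iy_e-1+z^T\beta$ vanishes. We have $\partial G/\partial\lambda=\|\beta\|^2$ and $\nabla_wG=T_\lambda\beta+Pz$. Thus $G=0$ determines $\lambda=\lambda^*(w)$, and with it a position $x^*(w)$. The Jacobian of $w\mapsto x^*(w)$ has absolute value

$$\left|\det\left(T_{\lambda^*}-\frac{\beta(T_{\lambda^*}\beta+Pz)^T}{\|\beta\|^2}\right)\right|=(\lambda^*)^{r-1}\frac{|z^TP\beta|}{\|\beta\|^2}\le\frac{2R(\lambda^*)^{r-1}}{\|\beta\|}$$

whenever $x^*\in U_i$.

By the area formula, the expected number of counted entries with pattern $\pi$ is at most the integral of $\varphi_i(x^*)$ times this bound. The integral is over those $w$ in the closure of $\Omega_\pi$ for which $x^*\in U_i$, $\lambda^*\in J$ and $\|\beta\|\ge2^{-2B}$.

As $\lambda$ increases from $\lambda^*$ by $\rho/\|\beta\|$, the point $x(w,\lambda)$ moves a distance $\rho$. Since $r\ge1$, inequality (6) gives

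$$\varphi_i(x^*)\frac{2R(\lambda^*)^{r-1}}{\|\beta\|}\le C\kappa\int_{\lambda^*}^{\lambda^*+\rho/\|\beta\|}\varphi_i(x(w,\lambda))\,\lambda^{r-1}\,d\lambda.$$

Integrate over $w$ and return to the original variables. The right side becomes $C\kappa\iint\varphi_i(x)\,dx\,d\lambda/\lambda$, taken over part of the closure of $\Omega_\pi$. On that part $x$ is within $\rho$ of $U_i$, and $2^{-B}\le\lambda\le2^{2B+1}$. The closures are essentially disjoint, so the sum over $\pi$ is at most $C\kappa Bq_i$.

*Summing over $i$.* At most $2m+1$ points belong to classes of size at most $m+1$. For these we use $q_i\le1$.

For any other point, $\beta^{-i}=0$ implies $f^{-i}\equiv y_i$. This function is then optimal for the full problem too, and there are no breakpoints. So assume $\beta^{-i}\ne0$.

Cover $J$ by $O(\kappa B)$ values $\lambda_k$ with successive ratios at most $1+1/(2\kappa)$. By Lemma 2, a point within $\rho$ of $U_i$ is at most $2\rho$ outside the margin of some $f^{-i}_{\lambda_k}$. Translating inward by $3\rho$ and using (6), we get

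$$q_i\le C\sum_k\Pr\big(y_if^{-i}_{\lambda_k}(x_i)<1\mid x_j,\ j\ne i\big).$$

It remains to show that, at any $\lambda$, at most $2m+p+2$ indices have both $\beta^{-i}\ne0$ and $y_if^{-i}_\lambda(x_i)<1$. If $\beta\ne0$, these indices lie in $\mathcal L\cup\mathcal E$, and (3) applies.

If $\beta=0$, the optimal multipliers form a polytope cut from $[0,1]^n$ by (2) and $\sum\alpha_j=2m$. These are $p+2$ equations, so a vertex has at most $2m+p+2$ nonzero coordinates. If its $i$th coordinate is zero, the vertex certifies that $\beta^{-i}=0$. ■

Lemmas 3, 4 and 6, with Markov's inequality, prove Theorem 1(a).

### 4.2 Working Sets

Suppose $\beta\ne0$, and fix $K\ge1$. Call a point *$K$-near* at $\lambda$ if it is in $\mathcal E$, or if at most $K$ points of its class, strictly on its side of the margin, are at least as close to that margin as it is.

We attach a working set $W(I)$ to each interval $I$ of depth $d\le\lceil\log_2n\rceil$. Each interval inherits the working set of its parent, and an octave inherits the whole sample. Let $\lambda_I$ be the upper endpoint of $I$, and put $\eta=2R\,2^{-d}\|\beta(\lambda_I)\|$. For each class and each sign of the residual, we do the following.

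1. Among the inherited points whose absolute residual at $\lambda_I$ exceeds $\eta$, find the $K$th smallest absolute residual $t$. If there are fewer than $K$ such points, put $t=\infty$.
2. Freeze the points whose absolute residual exceeds $t+2\eta$, and remove them from the working set.

With $W(I)$ we store the sum of $\alpha_jy_j(1,x_j)$ over all frozen points, and their numbers by class and side.

**Lemma 7** *Throughout $I$, the frozen points stay strictly on one side of their margins and are never $K$-near. Moreover,*

$$|W(I)|\le C(2^{-d}nR/\sigma+V+K). \tag{10}$$

**Proof** By Lemma 2, no residual changes by more than $\eta$ on $I$. A frozen point therefore stays on its side, and $K$ other points of its class stay on that side and strictly closer. Apart from at most $4K$ points, those retained lie in a bounded number of slabs of width $4R\,2^{-d}$. Now apply (7). ■

**Corollary 8** *Let $K=\mathrm{poly}$. For any one of the $n+1$ problems, after $n\cdot\mathrm{poly}$ operations, the solution at any grid point of $J$ can be found in $\mathrm{poly}$ operations. If $\beta\ne0$, it comes with a working set of size $\mathrm{poly}$ that contains all the $K$-near points.*

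**Proof** One fit detects whether $\beta=0$. Otherwise, build the working sets from the top down, obtaining the fit at $\lambda_I$ from Lemma 5 and the inherited set. By (10), the sets at each depth have total size $n\cdot\mathrm{poly}$, and each of the deepest has size $\mathrm{poly}$. A query is one more application of Lemma 5. ■

### 4.3 Finding the Next Pattern

Almost surely, whenever $\beta\ne0$, at most three elbow points have $\alpha_j\in\{0,1\}$. Indeed, suppose that four do, and move three of them to $\mathcal L$ or $\mathcal R$ according to their multipliers. Formula (5) still gives the solution, and it involves these three points only through their sum with weights $\alpha_jy_j$.

Fix the sets involved, and condition on this sum and on all the other points. Some two of the three points still have a joint density. Requiring the first to lie on its margin almost surely determines at most one $\lambda$. The second must then lie on a specified hyperplane, which has probability zero. There are finitely many choices of sets, so the claim follows.

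Only these at most three points can leave the elbow as $\lambda$ decreases. Hence there are at most eight candidates for the next pattern. The right one has a nonempty elbow, satisfies (4), and moves the multipliers and residuals of these points in the permitted directions. Each candidate is tested in $O(p^2)$ operations, by updating the inverse of the elbow equations as in Hastie et al. (2004).

### 4.4 Computational Complexity

We follow the path downward in $\lambda$, and construct $W(I)$ on reaching $\lambda_I$. To find the next breakpoint within a deepest interval, we examine only its working set.

**Proposition 9** *Almost surely on the event of Lemma 3, the following holds. Given the fit, with $\beta\ne0$, at the top of a range of $\ell$ octaves containing $\Lambda$ breakpoints, the path over that range is computed in*

$$O\big(p(p+1/\sigma)H^2\,(\Lambda+n\ell)\big)$$

*operations.*

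**Proof** Take $K=1$. By (10), constructing the working sets costs $O(np(HR/\sigma+V))$ per octave. There are $O(\Lambda+n\ell)$ steps, each ending at a breakpoint or at the end of a deepest interval. Each step costs $O(p^2+p(R/\sigma+V))$. Finally, $R/\sigma=O(1/\sigma+\sqrt p+\sqrt H)$. ■

The pattern is constant above $J$ and below $J$. So the initial fit, Proposition 9 and Theorem 1(a) prove Theorem 1(b).

## 5. Leave-One-Out Cross-Validation

We cannot afford to follow the $n$ paths $f^{-i}_\lambda$. We show instead that each needs to be evaluated at only a few values of $\lambda$ on average, and that most evaluations can use the working sets of the full problem.

### 5.1 What Holds the Margin in Place

A deletion could turn the margin a long way if the penalty exerted little force and there were few points nearby to stop it. This is unlikely when $\mathcal L$ is large.

**Lemma 10** *For every $M=\mathrm{poly}$, $M\ge1$, there is $M'=\mathrm{poly}$ such that the following holds with probability $1-O(\delta)$. At every $\lambda$ with $\beta\ne0$ and $|\mathcal L|>M'$, either $\lambda\|\beta\|>M$, or more than $M$ points are within distance $1/M$ of their margins.*

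**Proof** Suppose that both alternatives fail. Round the two margins with $\epsilon=1/M$, using a common normal $u$. Let $\mathcal L'$ be the set of points strictly inside the rounded margins. Its indicator differs from $\alpha$ at no more than $M$ points. By (2),

$$|\mathcal L'|\ge M'-M,\qquad\Big\|\sum_{j\in\mathcal L'}y_jx_j\Big\|\le2MR.$$

Now fix the rounded margins and condition on all the $u^Tx_j$. This determines $\mathcal L'$. The component of the sum orthogonal to $u$ is Gaussian with covariance $|\mathcal L'|\sigma^2I_{p-1}$. A union bound over the rounded margins gives probability at most

$$(CMR)^2\left(\frac{CM^2R^2}{\sigma\sqrt{M'-M}}\right)^{p-1}.$$

Since $p\ge2$, this is at most $\delta$ for some $M'=\mathrm{poly}$. ■

### 5.2 A Deletion Acts Locally

**Lemma 11** *There are $K,M'=\mathrm{poly}$ such that the following holds with probability $1-O(\delta)$, for every $i$ and every $\lambda$ with $\beta\ne0$ and $|\mathcal L|>M'$. Each point $j\ne i$ that is not $K$-near has residuals of the same strict sign under $f_\lambda$ and $f^{-i}_\lambda$.*

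**Proof** We enlarge $M'$ as needed. Mark the leave-one-out solution by a tilde, and set $\tilde\alpha_i=0$. Put

$$\Delta f=\tilde f-f,\qquad\Delta\beta=\tilde\beta-\beta,\qquad c_j=(\tilde\alpha_j-\alpha_j)y_j.$$

By (2), $\sum c_j=0$ and $\sum c_jx_j=\lambda\Delta\beta$. For $j\ne i$, the optimality conditions give

$$c_j(f(x_j)-y_j)\ge0\ge c_j(\tilde f(x_j)-y_j). \tag{11}$$

Therefore

$$\lambda\|\Delta\beta\|^2+\sum_{j\ne i}|c_j|\,|\Delta f(x_j)|\le|c_i|\,|\Delta f(x_i)|. \tag{12}$$

We have $|c_i|\le1$ and $\sum_{j\ne i}|c_j|\ge|c_i|$, and $\Delta f$ varies by at most $2R\|\Delta\beta\|$ over the sample. So (12) implies

$$\lambda\|\Delta\beta\|\le2R. \tag{13}$$

*Step 1: $\tilde\beta\ne0$.* By (3), we may assume $m>M'/2$. Let $S$ be the sum of the points in a class of size $m$. Let $Q$ be the convex set of sums $\sum\alpha_jx_j$ over the other class, with $\alpha_j\in[0,1]$ and $\sum\alpha_j=m$. Then $\beta=0$ exactly when $S\in Q$.

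If $\tilde\beta=0$, the $\tilde\alpha_j$ total at least $m-1$ in each class. Raising both totals to $m$ shows that $\operatorname{dist}(S,Q)\le2R$.

Now $S$ is independent of $Q$, and is Gaussian with covariance $m\sigma^2I$. A convex body in $\mathbb R^p$ has standard Gaussian surface area at most $4p^{1/4}$ (Ball, 1993). Applying this to the parallel bodies of $Q$ gives

$$\Pr\big(0<\operatorname{dist}(S,Q)\le2R\big)\le\frac{8p^{1/4}R}{\sigma\sqrt m}\le\delta.$$

We discard this event, which depends on neither $i$ nor $\lambda$.

*Step 2: $\|\beta\|,\|\tilde\beta\|\le C/\rho$.* Let $f'$ be either solution, with slope $\beta'$, and suppose that $s$ of its training points are on or inside their margins. By (3), its total loss and $\lambda\|\beta'\|^2$ are at most $s$. Hence at most $s/(\rho\|\beta'\|)$ of these points are inside by $\rho$ or more. By (8),

$$s\le C\big(s/(\rho\|\beta'\|)+V\big).$$

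Suppose that $\rho\|\beta'\|$ exceeds a sufficiently large constant. Then $s=O(V)$. In particular $s<m-1$, so the decision boundary of $f'$ meets the ball of radius $R$.

Consider $f''=f'/(\rho\|\beta'\|)$. Its margins are within $\rho$ of those of $f'$. By (8), only $O(V)$ points of the full sample are inside them, and each has loss at most $1+2\kappa$. Its penalty is at most $s/2$. Then (3) gives $|\mathcal L|\le2\Phi(f)\le2\Phi(f'')=O(\kappa V)$, which contradicts $|\mathcal L|>M'$.

*Step 3: few points cross in one of the classes.* Let $u$ and $\tilde u$ be the unit vectors along $\beta$ and $\tilde\beta$, and put $\psi=\|u-\tilde u\|$. For class $y$ define

$$F_y=(f-y)/\|\beta\|,\qquad\tilde F_y=(\tilde f-y)/\|\tilde\beta\|.$$

A point of class $y$ is a *crosser* if $F_y\tilde F_y<0$ there. It is *deep* if, in addition, both absolute values are at least $\rho\psi/2$. Let $X_y$ count the crossers, and let $D_y$ count the deep crossers other than $i$.

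If $\psi>0$, translation by $\tau=\rho(u-\tilde u)/\psi$ raises $F_y$ by $\rho\psi/2$ and lowers $\tilde F_y$ by the same amount. Apply (8) to the two wedges $\{F_y>0>\tilde F_y\}$ and $\{F_y<0<\tilde F_y\}$, translated by $\tau$ and $-\tau$ respectively. This gives

$$X_y\le C(D_y+V). \tag{14}$$

Every point with $|F_y|<\rho\psi/2$ is carried into one of the wedges by $\tau$ or by $-\tau$. So (8) also gives

$$N_y\{|F_y|<\rho\psi/2\}\le C(X_y+V). \tag{15}$$

Both inequalities are trivial if $\psi=0$.

We claim that $d=\min(D_+,D_-)$ is $O(\kappa^2)$. Assume $d\ge2$, and put $A=\max_j|\Delta f(x_j)|>0$. Crossers other than $i$ have $|c_j|=1$. So by (12) there are deep crossers $j$ and $k$, of classes $+1$ and $-1$, at which $|\Delta f|\le A/d$. It follows that $A\le4R\|\Delta\beta\|$, which is $O(\kappa)$ by Step 2. We may therefore assume $d\ge2A$.

At a crosser, $|\Delta f|$ is the sum of the two absolute residuals. Hence

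$$\beta^T(x_j-x_k)\ge2-2A/d\ge1,\qquad\|\tilde\beta\|\psi\le2A/(\rho d).$$

Write $\Delta\beta=q\beta+\|\tilde\beta\|(\tilde u-u)$, where $q=\|\tilde\beta\|/\|\beta\|-1$. Taking the inner product with $x_j-x_k$ gives $|q|\le2A/d+4\kappa A/d$. Using Step 2 again,

$$A\le4R\big(|q|\,\|\beta\|+\|\tilde\beta\|\psi\big)\le C\kappa^2A/d.$$

This proves the claim. By (14), one class, say $-y$, has $X_{-y}\le C(\kappa^2+V)$.

*Step 4: few points cross in the other class.* Put $G=\tilde F_y-F_y$. Then

$$\sum_jc_jG(x_j)=\lambda\Delta\beta^T(\tilde u-u)=\tfrac12\lambda(\|\beta\|+\|\tilde\beta\|)\psi^2\ge0.$$

By (11), the terms with $j\ne i$ in class $y$ are nonpositive. Among the remaining indices, $c_j\ne0$ only for $i$, for crossers, and for points in one of the two elbows. There are at most $X_{-y}+2p+3$ of these.

If $D_y>0$, let $G_0>0$ be the least value of $|G|$ on the points counted by $D_y$. Then $G_0\ge\rho\psi$, so $|G|\le G_0+2R\psi\le(1+2\kappa)G_0$ on the whole sample. Consequently

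$$D_y\le(1+2\kappa)(X_{-y}+2p+3).$$

By (14) and (15), there is $K_0=C\kappa(\kappa^2+V)$ that bounds, for both classes, the number of crossers and the left side of (15).

*Step 5: the margin turns by a small angle.* Suppose that $\psi>1/(6\kappa)$. Since $\psi\le2\|\Delta\beta\|/\|\beta\|$, inequality (13) gives $\lambda\|\beta\|\le24R\kappa$. Also, at most $2K_0$ points are within $\rho/(12\kappa)$ of their margins. This contradicts Lemma 10 with $M=\max(24R\kappa,\,2K_0,\,12\kappa/\rho)$. Hence $6R\psi\le\rho$.

*Step 6: only near points change status.* Suppose that $j\ne i$ is in class $y$, with $t=F_y(x_j)>0\ge\tilde F_y(x_j)$. The opposite signs are treated in the same way, and elbow points are $K$-near by definition. We count the points of class $y$ with $0<F_y\le t$.

Those with $F_y<t-2R\psi$ are crossers, so there are at most $K_0$ of them. The others lie in the slab $\{t-2R\psi\le F_y\le t\}$. There are three cases.

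- If $\psi=0$, the slab is a hyperplane and contains at most $p$ points.
- If $t>6R\psi>0$, translate the slab by $-4R\psi u$. Every point of class $y$ in the translate is a crosser. By (8), the original slab contains $O(K_0)$ points of the class.
- If $t\le6R\psi$, the set $\{0<F_y\le t\}$ is covered by $O(\kappa)$ translates of the slab in (15), each by a distance at most $\rho$. By (8), it contains $O(\kappa K_0)$ points of the class.

In every case $j$ is $K$-near, with $K=C\kappa K_0$. ■

### 5.3 Computing the Curve

Assume $\beta\ne0$. Apply Corollary 8 to the full problem, with the $K$ of Lemma 11. To evaluate $f^{-i}_\lambda$ at a grid point of $J$, we compute $f_\lambda$ and distinguish three cases.

1. If $i\in\mathcal R$, then $f^{-i}_\lambda=f_\lambda$.
2. Otherwise, if $|\mathcal L|>M'$, we remove $i$ from the working set or from the stored sum. By Lemmas 7 and 11, the remaining frozen points keep their multipliers. Lemma 5 then gives $f^{-i}_\lambda$ in $\mathrm{poly}$ operations.
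3. Otherwise we apply Corollary 8 to the problem without point $i$. Its preprocessing is done once, the first time it is needed.

Only $\mathrm{poly}$ indices ever reach the third case. To see this, divide $J$ into $O(\kappa B)$ intervals, on each of which $\lambda$ varies by a factor at most $1+1/(2\kappa)$. Suppose that one of them contains a $\lambda$ with $|\mathcal L|\le M'$. By Lemma 2, every point that is in $\mathcal L\cup\mathcal E$ somewhere on this interval is at most $\rho$ outside its margin at that $\lambda$. By (8), there are $O(M'+V)$ such points.

Thus any $T$ evaluations, even if chosen adaptively, cost $(n+T)\cdot\mathrm{poly}$ operations in all.

**Proof of Theorem 1(c)** For each $i$ we must find the sign of $f^{-i}_\lambda(x_i)$ at every $\lambda$. If $\beta^{-i}=0$, one evaluation suffices. Otherwise, call an interval $I\subset J$ of depth $d$ *unresolved* if

$$|f^{-i}_{\lambda_I}(x_i)|\le2R\,2^{-d}\|\beta^{-i}(\lambda_I)\|.$$

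On any other interval the sign is constant, by Lemma 2. Starting from the octaves, we bisect the unresolved intervals down to depth $g$.

The path $f^{-i}$ is independent of $x_i$. Given the other points, an interval of depth $d$ is therefore unresolved with probability at most $2R\,2^{-d}/\sigma$. There are $2B\,2^d$ intervals of depth $d$. So the expected number of evaluations, summed over $i$, is $O(nBgR/\sigma)$. By Markov's inequality the actual number is $n\cdot\mathrm{poly}$ with probability $1-\delta$.

The intervals that contain breakpoints of $f^{-i}$ are also determined by the other points. By Lemma 6, the probability that, for some $i$, an unresolved interval of depth $g$ contains a breakpoint counted by $\Lambda^\circ$ is at most

$$Cn\kappa^2B^2(m+p)\,2^{-g}R/\sigma.$$

This is below $\delta$ when $C_0$ is large. By Lemma 4, every breakpoint is counted. Hence on each remaining unresolved interval, $f^{-i}_\lambda(x_i)$ is affine in $1/\lambda$. Its values at the two endpoints determine its sign throughout the interval, and locate any zero exactly.

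Outside $J$ the same information comes from (5) at the two ends of $J$. Sorting all the resulting sign changes gives $\mathrm{CV}(\lambda)$. ■

## 6. An Example Without Noise

One might hope that Proposition 9 holds for all data, so that noise is needed only to keep the path short. The following reduction is evidence against this.

The *orthogonal vectors problem* asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one from each list. It is conjectured that for no $\epsilon>0$ can this be decided in time $N^{2-\epsilon}d^{O(1)}$. On the usual machine models, the conjecture follows from the strong exponential time hypothesis (Williams, 2005).

**Proposition 12** *Suppose that, for some $\epsilon\in(0,1)$ and for all data, $\beta(\lambda)$ can be computed over any given range of at most $\ell$ octaves in time $(\Lambda+n\ell)^{2-\epsilon}p^{O(1)}$, where $\Lambda$ is its number of pieces on that range. Then the orthogonal vectors conjecture fails in the same model of computation. This remains true if the fit at the top of the range is supplied.*

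**Proof** Let the lists be $(u_k)$ and $(v_l)$. Put $\bar u_k=(u_k,1)$, $\bar u_0=0$ and $\bar v_l=(2v_l,-1)$. Then $\bar u_k^T\bar v_l$ is $-1$ for an orthogonal pair, and at least 1 otherwise. With $\eta=1/(2d+2)$, define

$$z_k=\big(k,\ \eta(\bar u_k-\bar u_{k-1})\big),\qquad k=1,\dots,N.$$

Every vector $z$ that we use is included with label $+1$, together with $-z$ with label $-1$. By symmetry, the intercept 0 is then optimal.

For integer $k\ge1$ put

$$G(k)=2\sum_{j\le k}z_j=\big(k(k+1),\ 2\eta\bar u_k\big),$$

and interpolate linearly to define $G(s)$ on $[1,N]$. By the choice of $\eta$, the numbers $z_j^TG(s)$ are positive and strictly increasing in $j$. Conditions (2) therefore hold with $\beta=G(s)/\lambda$ in two situations:

- $k-1\le s\le k$ and $\lambda=z_k^TG(s)$;
- $s=k$ and $z_k^TG(k)\le\lambda\le z_{k+1}^TG(k)$, with no upper limit when $k=N$.

These give at most $2N$ pieces, covering the range from $z_1^TG(1)\ge2$ to $\bar\lambda=2z_N^TG(N)=O(N^3)$.

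Now add the vectors $w_l=(0,\ \bar\lambda\bar v_l/\eta)$. If there is no orthogonal pair, then $w_l^T\beta\ge2$ throughout the range, and the path is unchanged.

If $u_k^Tv_l=0$, take $\lambda$ in the interior of the piece with $s=k$. There no $z_j$ is on the margin, and $w_l^T\beta<0$. The added points thus contribute a nonzero last coordinate to the sum in (2), so the old $\beta$ is no longer optimal.

We first test $u_N$ against every $v_l$. If none is orthogonal to it, the old fit at $\bar\lambda$ is correct and can be supplied. We then run the supposed algorithm for the time allowed when $\Lambda=2N$, and compare its output with the known path. It finishes and agrees exactly when there is no orthogonal pair. Here $n=4N$, $p=d+2$ and $\ell=O(\log N)$, which gives the claim. ■

## 7. Discussion

The elbow equations, the path algorithm and the conjecture on $\min(n_+,n_-)$ are due to Hastie et al. (2004). Gärtner et al. (2012) refuted the conjecture in the worst case, and Mairal and Yu (2012) constructed exponentially long lasso paths. Li and Singer (2018) proved a polynomial smoothed bound for the lasso, and suggested the SVM as a further case. Sharma (2026) bounds the expected length of the lasso path by conditioning on all but one column and counting zero crossings. Our count of entries from $\mathcal R$ is of the same kind. Entries from $\mathcal L$ lack that independence, and require the change of variables in Lemma 6. Density comparisons such as (6) are standard in smoothed analysis (Spielman and Teng, 2004; Dadush and Huiberts, 2018).

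Replacing distant observations by their sum appears in Portnoy and Koenker (1997). Ogawa et al. (2013) give rules for safely freezing points between two SVM fits. Section 4.2 nests such rules over all scales and bounds the total work. Approximate paths can be computed with few fits (Giesen et al., 2012), but a small gap in the criterion does not determine the support vectors or the leave-one-out error.

Cauwenberghs and Poggio (2001) compute the exact leave-one-out error at a single $\lambda$ by removing each point in turn. Shibagaki et al. (2015) bound validation errors between computed fits, as our bisection does. Inequality (13) is the familiar stability bound of Bousquet and Elisseeff (2002), here with an intercept. It becomes useless as $\lambda\to0$. Lemma 11 has no such dependence on $\lambda$, and this is what allows the leave-one-out problems to share working sets along the entire path.

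Our upper bounds concern the linear SVM in exact arithmetic, and we do not claim them for nonlinear kernels. The per-step cost in Proposition 9 is modest, but the polynomials in Theorem 1 have high degree. The theorem is therefore informative mainly when $n$ is much larger than $p$ and $1/\sigma$. For the radial kernel, an extension would need a substitute for (7) and (8) that applies to the level sets of the fitted function.
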